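# Certifying Two-way Partial AUC with Sharp Constants and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) evaluates a classifier where its true positive rate is high and its false positive rate is low. For classes of parametric metric entropy, Yang et al. bounded the population TPAUC risk by a multiple of an empirical surrogate risk plus a remainder $O(\log n_-/n_+)$. We determine when a bound of this type holds and how small its remainder can be. The obstacle is that, under the weakest possible assumption, either training sample may be overfitted. We prove that the two samples cannot be overfitted together, provided a pairwise shattering dimension $d$ is finite. This gives three results: 1) every hypothesis class has a critical leading constant, above which a fast rate holds and below which the gap does not vanish; 2) the remainder has order $\beta d\log(n_+/\beta d)/n_+ +\alpha d\log(n_-/d)/n_-$, with a matching lower bound; and 3) under the entropy assumption of Yang et al., their weighted surrogates need no logarithm of the sample size.

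## 1 Introduction

The ROC curve of a scoring function records its True Positive Rate (TPR) and False Positive Rate (FPR) at every threshold. In screening and rare event detection, only one corner of this curve is usable. The TPAUC [2] therefore keeps only the region $\mathsf{TPR}\ge1-\alpha$, $\mathsf{FPR}\le\beta$.

Yang et al. [1] made this metric trainable through a weighted surrogate risk $\hat{\mathcal R}_\psi$. Their main guarantee [1, Thm. 5] concerns $n_+\ll n_-$ positive and negative examples. With probability at least $1-\delta$, the TPAUC risk satisfies

$$\mathcal R_{\alpha,\beta}(f)\le\frac{K^2}{(K-1)^2}\hat{\mathcal R}_\psi(f)+C_K\,\frac{A\log(\Gamma n_-)+\log(2/\delta)}{n_+}.\tag{1}$$

This requires Lipschitz weights and losses, a surrogate that dominates the truncated risk, and sup-norm metric entropy at most $A\log(R/r)$ at every radius $r$. Jiang et al. [5] later obtained the order $\tilde O(\beta/n_++\alpha/n_-)$, in our normalization, from polylogarithmic entropy. Neither result says what is necessary.

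***For which hypothesis classes does a small surrogate risk certify a small TPAUC risk, with which leading constant, and at what rate?***

The **major challenge** is that both truncation points are data-dependent quantiles. Existing proofs control the positive and negative samples separately. That asks for too much, because a pair that is well separated in training may become misranked only when both of its scores move. We instead prove that, at each point of the ROC plane, at least one of the two samples is reliable. Our contributions are the following.

1. **A bound under a minimal assumption (Thm. 1).** We replace entropy at all scales by one shattering dimension on pairs. The bound holds for all $\alpha,\beta$ simultaneously.
2. **The exact leading constant (Thm. 2).** For every class and continuous monotone surrogate, this dimension identifies the constant at which the gap switches from non-vanishing to fast decay.
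3. **The optimal rate (Thm. 3).** Every term of the remainder is necessary. This includes a term $\beta d\log(1/\beta)/n_+$, through which the FPR range increases the number of *positive* examples needed.
4. **A sharper form of (1) (Cor. 1).** We extend (1) to nonparametric classes and non-Lipschitz weights. For the classes of [1], we remove $\log n_-$ altogether.

## 2 Prior Art

### 2.1 Generalization Analysis for AUC and Partial AUC

Uniform bounds for the full AUC go back to [6], and [7] obtained fast rates under noise conditions. Margin bounds based on covering numbers appear in [9]. Agarwal and Roth [8] introduced the rank dimension, which shatters pairs by their order. For partial AUC, [3] gave a square-root rate by a quantile decomposition, and [4] used an instance-wise reformulation. The fast rates of [1] and [5] are the closest results to ours.

Our dimension is a scale-sensitive version of the rank dimension. Unlike the hypotheses of [1, 5], its finiteness is also necessary.

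### 2.2 Scale-sensitive Dimensions and Partial Concepts

Fat-shattering dimensions characterize uniform convergence [10]. Partial concept classes [11] have recently been used to find the optimal scale in this characterization [12, 13]. They also admit an $\epsilon$-net theorem [14] and optimal agnostic learners [15].

Those results concern averages over one sample, whereas Lem. 1 couples two samples of different sizes. Its proof borrows ghost samples [16], the lemmas of Sauer and Pajor [17], betting products [18], the cycle lemma [19], and double counting in the style of Kővári–Sós–Turán. Our use of disambiguation in Thm. 2 follows [11, 12].

## 3 Preliminaries

### 3.1 Two-way Partial AUC Risks

We observe independent i.i.d. samples $x_1^+,\dots,x^+_{n_+}\sim\mathcal P$ and $x^-_1,\dots,x^-_{n_-}\sim\mathcal N$, with empirical measures $\hat{\mathcal P},\hat{\mathcal N}$. We assume $n_+\le n_-$; otherwise, exchange the classes and replace $f$ by $1-f$. The class $\mathcal F$ consists of functions $f:\mathcal X\to[0,1]$. As usual, events involving suprema are assumed measurable. The letter $C$ denotes universal constants.

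Define the score quantiles

$$s_f(u)=\inf\{s:\mathcal P(f\le s)\ge u\},\qquad t_f(v)=\sup\{t:\mathcal N(f\ge t)\ge v\}.$$

For $u,v\in(0,1)$ they satisfy

$$\mathcal P(f<s_f(u))\le u\le\mathcal P(f\le s_f(u)),\qquad \mathcal N(f>t_f(v))\le v\le\mathcal N(f\ge t_f(v)).\tag{2}$$

A **kernel** is a Borel function $g:[0,1]^2\to[0,\infty)$ that is nonincreasing in its first argument and nondecreasing in its second. Write $\|g\|=g(0,1)$. For $\alpha,\beta\in(0,1]$, let

$$\mathcal R^g_{\alpha,\beta}(f)=\int_0^\alpha\!\!\int_0^\beta g\big(s_f(u),t_f(v)\big)\,dv\,du.$$

The empirical risk $\hat{\mathcal R}^g_{\alpha,\beta}$ uses the quantiles $\hat s_f,\hat t_f$ of $\hat{\mathcal P},\hat{\mathcal N}$. When $\alpha n_+$ and $\beta n_-$ are integers, it sums $g/(n_+n_-)$ over the $\alpha n_+$ lowest positives and $\beta n_-$ highest negatives, as in [1].

Put $g_\gamma(s,t)=\mathbb 1[s-t\le\gamma]$. The **TPAUC risk** is $\mathcal R_{\alpha,\beta}=\mathcal R^{g_0}_{\alpha,\beta}\le\alpha\beta$, with ties counted as errors. A nonincreasing loss $\ell$ is identified with the kernel $\ell(s-t)$. The weighted risks $\mathcal R_\psi,\hat{\mathcal R}_\psi$ of [1] correspond to $\alpha=\beta=1$ and

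$$\kappa_\psi(s,t)=\psi(1-s)\,\psi(t)\,\ell(s-t).$$

### 3.2 Covering Numbers and Shattering

Let $\mathsf{Cov}(\mathcal F,r)$ be the sup-norm covering number at radius $r$. We use Pajor's lemma: a family of binary vectors has at most as many members as it has shattered coordinate sets. It implies Sauer's lemma: a family in $\{0,1\}^m$ that shatters no $d$ coordinates has at most $\sum_{j<d}\binom mj$ members [17].

## 4 The Proposed Framework

### 4.1 A Pairwise Measure of Complexity

We want to bound the population risk of a kernel $g$ by the empirical risk of a kernel $g'$.

**Definition 1 (Pair dimension).** A sequence $(x_i,x_i')_{i\le m}$, with repetitions allowed, is *shattered* if every $b\in\{0,1\}^m$ admits $f\in\mathcal F$ and $\theta\in[0,\|g\|)$ such that

$$g(f(x_i),f(x_i'))>\theta\ \text{ if }b_i=1,\qquad g'(f(x_i),f(x'_i))\le\theta\ \text{ if }b_i=0.$$

Let $D(g,g')$ be the supremum of the lengths of shattered sequences, or $0$ if there are none. Put $D_\gamma=D(g_0,g_\gamma)$.

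Thus $D_\gamma$ counts pairs that can be made, independently, either misranked or correct by a margin greater than $\gamma$.

For $\gamma\in(0,1]$, call $(g,g')$ **$\gamma$-separated** if $g(s,t)\le g'(s',t')$ whenever $|s-s'|,|t-t'|\le\gamma$. For example, $(g_0,g_\gamma)$ is $\gamma/2$-separated. Appendix A proves the following estimates.

**Proposition 1.**

(a) Let $(g,g')$ be $\gamma$-separated. Suppose that on any $2m$ points, $\mathcal F$ has an $\ell_\infty$-cover of radius $\gamma/2$ and size less than $2^m/(m+1)$. Then $D(g,g')<m$.

(b) Let $\mathcal F=\{\mathrm{sigmoid}\circ w:w\in\mathcal W\}$. Suppose that $\mathbb E\sup_w\sum_{i\le m}\sigma_iw(x_i)\le B\sqrt m$ for all finite sequences, where the $\sigma_i$ are independent uniform signs. Then $D_\gamma\le B^2/\gamma^2$.

If all fat-shattering dimensions of $\mathcal F$ are finite, the covers in (a) have size $e^{O(\log^2m)}$ [10]. Every separated pair then has finite dimension.

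### 4.2 A Two-sample Alternative

The next lemma is the main tool. It assumes nothing about the complexity of either side alone. Its proof is in Appendix B.

**Lemma 1.** Let $\mathcal H$ be a family of quadruples $h=(A^+,B^+,A^-,B^-)$ of subsets of $\mathcal X$. Assume there is no sequence $(x_i,x'_i)_{i\le d}$ for which every $b\in\{0,1\}^d$ admits an $h$ with

$$(x_i,x_i')\in A^+\times A^-\ \text{ if }b_i=1,\qquad (x_i,x'_i)\in B^+\times B^-\ \text{ if }b_i=0.$$

Let $\eta\in(0,1/2]$, $\rho\in(0,1]$ and $\delta\in(0,1)$. Put $\Phi=\sum_{j<d}\binom{n_+}j$ and $T=3n_+^2\Phi\rho^{-2d}/\delta$. With probability at least $1-\delta$, every $h$ satisfies **at least one** of

$$(1-\eta)\mathcal P(A^+)<(1+\eta)\hat{\mathcal P}(\mathcal X\setminus B^+)+\frac{\log T}{\eta n_+},$$

$$(1-\eta)\mathcal N(A^-)<(1+\eta)\hat{\mathcal N}(\mathcal X\setminus B^-)+\frac{\log T}{\eta n_-}+\rho.$$

One reliable side is enough for TPAUC, as Appendix C shows.

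**Lemma 2.** Fix $f$ and $\varepsilon,e_+,e_-\ge0$. Suppose that, whenever $g(s,t)>g'(s',t')$,

$$\mathcal P(f\le s)<(1+\varepsilon)\hat{\mathcal P}(f<s')+e_+\quad\text{or}\quad\mathcal N(f\ge t)<(1+\varepsilon)\hat{\mathcal N}(f>t')+e_-.\tag{3}$$

Then, for all $\alpha,\beta$,

$$\mathcal R^g_{\alpha,\beta}(f)\le(1+\varepsilon)^2\hat{\mathcal R}^{g'}_{\alpha,\beta}(f)+\|g\|(\beta e_++\alpha e_-).$$

## 5 Theoretical Analysis

We give the upper bound, then its two converses, and finally return to the weighted surrogate. Thms. 1–3 are proved in Appendices C–E, and Cor. 1 in Appendix F. Throughout,

$$L_+=d\log\Big(e+\frac{n_+}{\beta d}\Big)+\log\frac1\delta,\qquad L_-=d\log\Big(e+\frac{n_-}d\Big)+\log\frac1\delta.$$

### 5.1 Generalization Analysis

**Theorem 1 (Excess risk bound).** Let $g,g'$ be kernels, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

(a) Let $d>D(g,g')$ be an integer. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\alpha,\beta\in(0,1]$,

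$$\boxed{\ \mathcal R^g_{\alpha,\beta}(f)\le(1+\varepsilon)^2\,\hat{\mathcal R}^{g'}_{\alpha,\beta}(f)+\frac{C\|g\|}\varepsilon\Big(\frac{\beta L_+}{n_+}+\frac{\alpha L_-}{n_-}\Big).\ }\tag{4}$$

(b) If $(g,g')$ is $\gamma$-separated, the same statement holds with both $L_\pm$ replaced by $\log\mathsf{Cov}(\mathcal F,\gamma/4)+\log\frac2{\gamma\delta}$.

### 5.2 The Exact Leading Constant

For a continuous kernel $\kappa$, define

$$\lambda^*=\inf\{\lambda>0:D(g_0,\lambda\kappa)<\infty\},\qquad\inf\emptyset=\infty.$$

**Theorem 2 (Dichotomy).** Let $\mathcal F$ be arbitrary.

(a) If $\lambda>\lambda^*$, there is a constant $C_\lambda$, depending only on $\mathcal F,\kappa,\lambda$, with the following property. For any $\mathcal P,\mathcal N$, with probability at least $1-\delta$, all $f,\alpha,\beta$ satisfy

$$\mathcal R_{\alpha,\beta}(f)-\lambda\hat{\mathcal R}^\kappa_{\alpha,\beta}(f)\le C_\lambda\Big(\frac\beta{n_+}\log\frac{2n_+}{\beta\delta}+\frac\alpha{n_-}\log\frac{2n_-}\delta\Big).$$

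(b) Let $0<\lambda<\lambda^*$ and $\alpha+\beta\le1$. For all $n_+,n_-$ and all $c<\alpha\beta(1-\lambda/\lambda^*)$, there are $\mathcal P,\mathcal N$ such that, almost surely,

$$\sup_{f\in\mathcal F}\big[\mathcal R_{\alpha,\beta}(f)-\lambda\hat{\mathcal R}^\kappa_{\alpha,\beta}(f)\big]\ge c.$$

**Remark 1.** Let $\kappa=\ell$ be strictly decreasing with $\ell(0)=1$. Then $\lambda^*=1/\ell(\gamma^*)$, where $\gamma^*=\inf\{\gamma\ge0:D_\gamma<\infty\}$. Hence every leading constant $K^2/(K-1)^2$ is attainable for all $\alpha,\beta$ **if and only if** $D_\gamma<\infty$ for all $\gamma>0$. The theorem makes no claim at $\lambda=\lambda^*$.

### 5.3 Optimality of the Rate

**Theorem 3 (Lower bound).** There are universal constants $c_0,c_1,C_0>0$ such that the following holds. Let $\gamma,\delta\in(0,1/2]$ and $\varepsilon,\alpha,\beta\in(0,1]$. Suppose that

$$d\ge C_0\log\log(16n_-),\qquad n_+\ge d/\varepsilon^3,\qquad L_+\le c_0\varepsilon^2\alpha n_+,\qquad L_-\le c_0\varepsilon^2\beta n_-.$$

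Then there are a class with $D_\gamma<d$ and distributions $\mathcal P,\mathcal N$ such that, with probability at least $\delta$, some $f$ satisfies

$$\mathcal R_{\alpha,\beta}(f)-(1+\varepsilon)^2\hat{\mathcal R}^{g_\gamma}_{\alpha,\beta}(f)\ge\frac{c_1}\varepsilon\Big(\frac{\beta L_+}{n_+}+\frac{\alpha L_-}{n_-}\Big).$$

**Remark 2.** In this range, (4) is optimal in $d,n_+,n_-,\alpha,\beta,\delta,\varepsilon$ jointly. The last two conditions say that the remainder is small compared with $\varepsilon\alpha\beta$. The first allows $n_-$ to be doubly exponential in $d$. We do not claim optimality outside this range.

### 5.4 Results for the Weighted Surrogate

**Assumption 1.** The weight $\psi:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\psi(0)=0$. The loss $\ell$ is continuous and nonincreasing on $[-1,1]$, positive on $[-1,1)$, and satisfies $\ell(0)\ge1$.

These shape conditions replace the Lipschitz conditions of (1). They hold for both losses and both weighting families in [1]. This includes the polynomial weights, which are not Lipschitz at $0$. Parts (a) and (b) below use the two domination conditions of [1, Asm. 1], and (b) is the setting of (1).

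**Corollary 1.** Let Asm. 1 hold and fix $K>1$. Each statement holds with probability at least $1-\delta$.

(a) Let $\gamma\in(0,1]$ satisfy $\ell(\gamma)\ge(1-\frac1{2K})^2$, and let $d>D_\gamma$. All $f,\alpha,\beta$ with $\hat{\mathcal R}^\ell_{\alpha,\beta}(f)\le\hat{\mathcal R}_\psi(f)$ satisfy

$$\mathcal R_{\alpha,\beta}(f)\le\frac{K^2}{(K-1)^2}\hat{\mathcal R}_\psi(f)+CK\Big(\frac{\beta L_+}{n_+}+\frac{\alpha L_-}{n_-}\Big).$$

(b) Fix $\alpha,\beta$. There is a $\gamma$-separated pair $(g,\kappa_\psi)$, with $\gamma$ and $g$ depending only on $K,\alpha,\beta,\psi,\ell$, such that for $d>D(g,\kappa_\psi)$, all $f$ with $\mathcal R^\ell_{\alpha,\beta}(f)\le\mathcal R_\psi(f)$ satisfy

$$\mathcal R_{\alpha,\beta}(f)\le\frac{K^2}{(K-1)^2}\hat{\mathcal R}_\psi(f)+CK\ell(-1)\frac{L}{n_+},\qquad L=d\log\Big(e+\frac{n_+}d\Big)+\log\frac1\delta.$$

(c) If $\log\mathsf{Cov}(\mathcal F,r)\le A\log(R/r)$, as in (1), then $L_+,L_-,L$ may all be replaced by $A\log\frac{8R}\gamma+\log\frac4{\gamma\delta}$. This quantity does not depend on $n_+$ or $n_-$.

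**Example 1 (Deep networks).** Consider bias-free ReLU networks of depth $k$, with Frobenius norms at most $M_1,\dots,M_k$, inputs of norm at most $R_{\mathcal X}$, and a sigmoid output. By [20, Thm. 1], Prop. 1(b) applies with $B=R_{\mathcal X}(\sqrt{2k\log2}+1)\prod_jM_j$. For the square loss, take $\gamma=1/(2K)$. Cor. 1(a) then holds with $d=\lfloor4K^2B^2\rfloor+1$. Unlike the network bound in [1], this fast rate does not involve the number of parameters.

## 6 Conclusion

The pair dimension decides whether an empirical surrogate certifies the TPAUC risk, and it determines the best leading constant. Above that constant, the gap obeys a fast rate whose dependence on both sample sizes and both truncation levels is optimal. The critical case $\lambda=\lambda^*$ and the parameter ranges outside Thm. 3 remain open.

## Appendix A: Proof of Proposition 1

(a) Fix $m$ pairs and a cover on their points, with values clipped to $[0,1]$. Let $\bar g(s,t)$ be the supremum of $g$ over points within $\ell_\infty$-distance $\gamma/2$ of $(s,t)$. Suppose $(f,\theta)$ realizes $b$, and let $f_0$ be a cover element within $\gamma/2$ of $f$. Separation gives

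$$g(f(x_i),f(x_i'))\le\bar g(f_0(x_i),f_0(x'_i))\le g'(f(x_i),f(x_i')).$$

Hence $b_i=\mathbb 1[\bar g(f_0(x_i),f_0(x_i'))>\theta]$. Each $f_0$ yields at most $m+1$ such patterns, so fewer than $2^m$ are realized.

(b) Take $m$ shattered pairs. Given $\sigma$, realize label $0$ where $\sigma_i=1$ and label $1$ elsewhere. The sigmoid is strictly increasing and $1/4$-Lipschitz, so the corresponding $w$ satisfies

$$\sum_i\sigma_i\big(w(x_i)-w(x_i')\big)\ge4\gamma\,\#\{i:\sigma_i=1\}.$$

Taking expectations gives $2\gamma m\le2B\sqrt m$. ∎

## Appendix B: Proof of Lemma 1

Write $n=n_+$. For $h\in\mathcal H$ and $0\le t\le n$, put

$$W_t^+(h)=\prod_{i\le t}\big(1+\eta\mathcal P(A^+)-\eta\mathbb 1[x_i^+\notin B^+]\big).$$

Define $W^-(h)$ in the same way from the whole negative sample. All factors are positive.

We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Also, $(p-\xi)^2\le p+\xi$ for $p\in[0,1]$ and $\xi\in\{0,1\}$. Therefore

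$$\log W_n^+(h)\ge\eta n\big[(1-\eta)\mathcal P(A^+)-(1+\eta)\hat{\mathcal P}(\mathcal X\setminus B^+)\big],\tag{5}$$

and likewise for $W^-$. If $h$ violates both inequalities of the lemma, then

$$W_n^+(h)\ge T\quad\text{and}\quad W^-(h)\ge T(1+\eta\rho)^{n_-}.\tag{6}$$

We show that such an $h$ exists with probability at most $\delta$.

**Step 1: Expanding the products.** Say that $h$ *fits* a labeled positive sequence $y=((z_i,b_i))_i$ if $z_i\in A^+$ whenever $b_i=1$, and $z_i\in B^+$ whenever $b_i=0$. Fitting a negative sequence is defined through $A^-,B^-$.

Draw independent ghost points $\tilde x_i\sim\mathcal P$. Let $J\subseteq[t]$ contain each index independently with probability $\eta$. For $b\in\{0,1\}^J$, let $y(J,b)=((z_i,b_i))_{i\in J}$, where $z_i=\tilde x_i$ if $b_i=1$ and $z_i=x_i^+$ if $b_i=0$. For a set $\mathcal Y$ of labeled sequences, define

$$Z_t(\mathcal Y)=\mathbb E_{J,\tilde x}\sum_{b\in\{0,1\}^J}\mathbb 1[y(J,b)\in\mathcal Y].$$

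When $\mathcal Y$ consists of the sequences fitted by $h$, index $i$ contributes the factor $1-\eta+\eta\mathcal P(A^+)+\eta\mathbb 1[x_i^+\in B^+]$. Thus

$$Z_t(\{y:h\text{ fits }y\})=W_t^+(h).\tag{7}$$

For fixed $(J,b)$, the points $z_i$ are i.i.d. from $\mathcal P$. Hence, for deterministic $\mathcal Y$,

$$\mathbb E\,Z_t(\mathcal Y)=\mathbb E\,\#\{b\in\{0,1\}^J:((x_i^+,b_i))_{i\in J}\in\mathcal Y\}.\tag{8}$$

Both identities also hold on the negative side.

For a labeled positive sequence $y$, let $\mathcal H_y$ be the set of $h$ that fit it. Say that $\mathcal H_y$ *shatters* a negative sequence $V$ if each labeling of $V$ is fitted by some member of $\mathcal H_y$. Call $y$ **rich** if

$$\Pr_{V\sim\mathcal N^d}[\mathcal H_y\text{ shatters }V]>\rho^d,$$

and **poor** otherwise. These notions do not depend on the samples.

**Step 2: Few labelings are rich.** Fix $z_1,\dots,z_m$ with $m\le n$, and write $y_b$ for this sequence labeled by $b$. For $V=(x'_1,\dots,x'_d)$, let

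$$\mathcal B_V=\{b\in\{0,1\}^m:\mathcal H_{y_b}\text{ shatters }V\}.$$

Suppose $\mathcal B_V$ shatters coordinates $i_1,\dots,i_d$. Given $a\in\{0,1\}^d$, choose $b\in\mathcal B_V$ equal to $a$ on these coordinates. Then choose $h\in\mathcal H_{y_b}$ fitting the labeling $a$ of $V$. This realizes every $a$ on the pairs $(z_{i_l},x_l')$, contrary to the hypothesis.

Sauer's lemma therefore gives $|\mathcal B_V|\le\Phi$. Averaging over $V$ shows that at most $\Phi\rho^{-d}$ labelings of $z_1,\dots,z_m$ are rich.

**Step 3: A poor sequence controls the negative sample.** Fix a poor $y$. If $\mathcal H_y$ shatters $j$ independent negative points, it shatters each of $\lfloor j/d\rfloor$ disjoint blocks of length $d$. This has probability at most $\rho^{d\lfloor j/d\rfloor}\le\rho^{j-d}$.

Apply the negative versions of (7) and (8) to the sequences fitted by some member of $\mathcal H_y$. By Pajor's lemma, the count in (8) is at most the number of shattered subsets of $J$. Consequently,

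$$\mathbb E\sup_{h\in\mathcal H_y}W^-(h)\le\sum_j\binom{n_-}j\eta^j\rho^{j-d}=\rho^{-d}(1+\eta\rho)^{n_-},$$

where an empty supremum is $0$.

Call $y$ **exposed** if some $h\in\mathcal H_y$ satisfies the second inequality in (6). This event depends only on the negative sample. By Markov's inequality, each poor $y$ is exposed with probability at most $\rho^{-d}/T$.

If the empty sequence is poor, this proves the lemma. Assume from now on that it is rich.

**Step 4: Stopping at the first poor prefix.** Let $\mathcal Y_{\rm r}$ be the set of rich sequences. Let $\mathcal Y_{\rm p}$ be the set of poor sequences whose proper prefixes are all rich. Let $\mathcal Y_{\rm e}\subseteq\mathcal Y_{\rm p}$ consist of its exposed members.

Each member of $\mathcal Y_{\rm p}$ extends a rich sequence by one labeled point. So Step 2 and (8) give

$$\mathbb EZ_n(\mathcal Y_{\rm r})\le\Phi\rho^{-d},\qquad \mathbb EZ_t(\mathcal Y_{\rm p})\le2\Phi\rho^{-d}.$$

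The two samples are independent, so Step 3 yields $\mathbb EZ_t(\mathcal Y_{\rm e})\le2\Phi\rho^{-2d}/T$.

Now fix the samples and an $h$ satisfying (6). A sequence $y(J,b)$ fitted by $h$ is either rich or has a shortest poor prefix, ending at some index $t\in[n]$. That prefix is exposed, with $h$ as a witness. As in (7), the indices after $t$ contribute the factor $W_n^+(h)/W_t^+(h)$. Hence

$$W_n^+(h)\le Z_n(\mathcal Y_{\rm r})+\sum_{t=1}^nZ_t(\mathcal Y_{\rm e})\,\frac{W_n^+(h)}{W_t^+(h)}.$$

If, in addition, $W_t^+(h)\ge1$ for all $t$, then dividing by $W_n^+(h)\ge T$ gives

$$1\le Z_n(\mathcal Y_{\rm r})/T+\sum_{t=1}^nZ_t(\mathcal Y_{\rm e}).$$

The right side does not involve $h$, and its expectation is at most $3n\Phi\rho^{-2d}/T=\delta/n$. So the probability that some $h$ satisfies both (6) and the additional condition is at most $\delta/n$.

**Step 5: Removing the additional condition.** If $h$ satisfies (6), then $W_n^+(h)\ge1=W^+_0(h)$. Shift the positive sample cyclically so that it starts just after a minimizer of $t\mapsto W_t^+(h)$. All partial products of the shifted sample are then at least $1$, and (6) is unchanged. Each of the $n$ shifts has the law of the original sample. A union bound over the shifts completes the proof. ∎

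## Appendix C: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** For $u\in(e_+,\alpha)$ and $v\in(e_-,\beta)$, put

$$u'=\frac{u-e_+}{1+\varepsilon},\qquad v'=\frac{v-e_-}{1+\varepsilon},\qquad (s,t,s',t')=\big(s_f(u),t_f(v),\hat s_f(u'),\hat t_f(v')\big).$$

By (2) and its empirical version,

$$\mathcal P(f\le s)\ge u\ge(1+\varepsilon)\hat{\mathcal P}(f<s')+e_+.$$

The same holds on the negative side, so both alternatives in (3) fail. Therefore $g(s_f(u),t_f(v))\le g'(\hat s_f(u'),\hat t_f(v'))$.

Integrating and changing variables bounds this part of the risk by $(1+\varepsilon)^2\hat{\mathcal R}^{g'}_{\alpha,\beta}(f)$. The rest of $(0,\alpha)\times(0,\beta)$ has area at most $\beta e_++\alpha e_-$. ∎

**Proof of Theorem 1.** Set $\eta=\varepsilon/(2+\varepsilon)\in[\varepsilon/3,1/3]$, so that $(1+\eta)/(1-\eta)=1+\varepsilon$.

(a) If $d>n_+$, then $L_+/n_+\ge1$ and (4) is trivial. Otherwise, let $\mathcal H$ consist of all quadruples

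$$\big(\{f\le s\},\{f\ge s'\},\{f\ge t\},\{f\le t'\}\big),\qquad f\in\mathcal F,\quad g(s,t)>g'(s',t').$$

Take $\theta=g'(s',t')\in[0,\|g\|)$. By monotonicity, pairs in $A^+\times A^-$ have $g>\theta$, and pairs in $B^+\times B^-$ have $g'\le\theta$. Since $d>D(g,g')$, Lem. 1 applies.

Use it for every $\rho=2^{-j}$, $j\ge0$, with failure probability $\delta\rho/2$. With probability at least $1-\delta$, (3) then holds for all $f$ and all these $\rho$, with

$$e_+=\frac{5\log T_\rho}{\varepsilon n_+},\qquad e_-=\frac{5\log T_\rho}{\varepsilon n_-}+2\rho,\qquad T_\rho=\frac{6n_+^2\Phi}{\delta\rho^{2d+1}}.$$

Given $\beta$, put $\rho_0=\max\{\beta d/n_+,\,d/n_-\}\le1$ and choose a dyadic $\rho\in(\rho_0/2,\rho_0]$. Both $n_+$ and $\Phi$ are at most $(en_+/d)^d$. Using $n_+\le n_-$, we obtain

$$\log T_\rho\le\log\frac6\delta+3d\log\frac{en_+}d+3d\log\frac2{\rho_0}\le C\min\{L_+,L_-\}.$$

Moreover, $\alpha\rho\le\beta d/n_++\alpha d/n_-$. Lem. 2 now gives (4).

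(b) Fix a minimal $\gamma/4$-cover. Consider the sets $\{f_0\le c\}$ on the positive side and $\{f_0\ge c\}$ on the negative side, where $f_0$ is in the cover and $c\in[0,1]$ is a multiple of $\gamma/2$. There are at most $G=6\,\mathsf{Cov}(\mathcal F,\gamma/4)/\gamma$ of them.

For each such set $E$, the product $W^\pm$ of Appendix B with $A^\pm=E$ and $B^\pm=\mathcal X\setminus E$ has expectation $1$. Put $e_\pm=5\log(G/\delta)/(\varepsilon n_\pm)$. By Markov's inequality, a union bound and (5), with probability at least $1-\delta$ all these sets satisfy, on their respective sides,

$$\mathcal P(E)<(1+\varepsilon)\hat{\mathcal P}(E)+e_+,\qquad \mathcal N(E)<(1+\varepsilon)\hat{\mathcal N}(E)+e_-.$$

Suppose $g(s,t)>g'(s',t')$. Then $s'>s+\gamma$ or $t'<t-\gamma$. Otherwise, monotonicity and separation would give

$$g'(s',t')\ge g'(\max\{s,s'\},\min\{t,t'\})\ge g(s,t).$$

In the first case, choose $f_0$ within $\gamma/4$ of $f$ and a grid point $c\in[s+\gamma/4,s+3\gamma/4]$. Then $\{f\le s\}\subseteq\{f_0\le c\}\subseteq\{f<s'\}$, which gives the first alternative in (3). The second case is symmetric. Apply Lem. 2. ∎

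## Appendix D: Proof of Theorem 2

For the pair $(g_0,\lambda\kappa)$, label $1$ means $f(x)\le f(x')$, and label $0$ means $\kappa(f(x),f(x'))<1/\lambda$. Hence $D(g_0,\lambda\kappa)$ is nonincreasing in $\lambda$.

(a) Choose $\lambda'\in(\lambda^*,\lambda)$ and $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2\lambda'\le\lambda$. Apply Thm. 1(a) to $(g_0,\lambda'\kappa)$.

(b) Fix $\lambda'\in(\lambda,\lambda^*)$ and $\tau>0$, so that $D(g_0,\lambda'\kappa)=\infty$. Round $s$ down and $t$ up to a fine grid. By uniform continuity, this covers $\{\kappa<1/\lambda'\}$ with finitely many quadrants $Q_l=[s_l,1]\times[0,t_l]$ satisfying $\kappa(s_l,t_l)\le1/\lambda'+\tau$.

We claim that, for some $l$, arbitrarily long sequences are shattered when label $0$ is redefined as $(f(x),f(x'))\in Q_l$.

If some $f$ gives one pair both labels for some $l$, repeating that pair proves the claim. Otherwise, each $l$ defines a partial concept class on $\mathcal X^2$. Suppose all of these have finite VC dimension. We use the disambiguation theorem of [11]: on $m$ points, the members of such a class extend to a family of $m^{O(\log m)}$ total binary functions, with a constant depending on the VC dimension.

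A pattern realized by $f$ for $(g_0,\lambda'\kappa)$ is the pointwise minimum over $l$ of the extensions assigned to $f$. Indeed, all of them equal $1$ on a pair labeled $1$, and at least one equals $0$ on a pair labeled $0$. Thus $2^m\le m^{O(\log m)}$ for all large $m$, a contradiction. This proves the claim.

Take $m$ pairs $(x_i,x_i')$ shattered for this $l$. Let $\mathcal P$ and $\mathcal N$ be uniform on the $x_i$ and on the $x'_i$, with multiplicity. Given the samples, choose $f$ with label $0$ at all sampled indices and label $1$ elsewhere. All training positives score at least $s_l$, and all training negatives score at most $t_l$. Hence

$$\hat{\mathcal R}^\kappa_{\alpha,\beta}(f)\le\alpha\beta(1/\lambda'+\tau).$$

Put $\xi=(n_++n_-)/m$. Since $f(x_i)\le f(x_i')$ at every unsampled index, $\mathcal P(f>z)\le\mathcal N(f>z)+\xi$ for all $z$. If $s_f(u)>t_f(v)$, then taking $z=t_f(v)$ and using (2) gives $1-u\le v+\xi$.

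As $\alpha+\beta\le1$, such points $(u,v)$ occupy area at most $\xi$ in $(0,\alpha)\times(0,\beta)$. Therefore $\mathcal R_{\alpha,\beta}(f)\ge\alpha\beta-\xi$. It remains to take $\lambda'\uparrow\lambda^*$, $\tau$ small and $m$ large. ∎

## Appendix E: Proof of Theorem 3

Up to a universal factor, $\beta L_+/n_++\alpha L_-/n_-$ is the largest of

$$\frac{\beta d\log(e+n_+/d)}{n_+},\quad\frac{\beta\log(1/\delta)}{n_+},\quad\frac{\alpha d\log(e+n_-/d)}{n_-},\quad\frac{\alpha\log(1/\delta)}{n_-},\quad\frac{\beta d\log(1/\beta)}{n_+}.$$

It suffices to attain each term, divided by $\varepsilon$, in a separate construction. The third and fourth follow from the first two by exchanging the classes. Put $k=\lfloor d/5\rfloor$.

Call a set $U$ **light** if $(1+\varepsilon)^2\hat{\mathcal P}(U)\le(1-\varepsilon)\mathcal P(U)$. Disjoint unions of light sets are light. If $p=\mathcal P(U)\le1/2$ and $z=\varepsilon^2n_+p\ge1$, then

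$$\Pr[U\text{ is light}]\ge e^{-144z}.\tag{9}$$

For $\varepsilon>1/8$, this follows from $\Pr[\hat{\mathcal P}(U)=0]\ge e^{-2n_+p}$. For $\varepsilon\le1/8$, use the reverse Chernoff bound [21]: if $p,\theta\in(0,1/2]$ and $\theta^2np\ge3$, then $\Pr[\mathrm{Bin}(n,p)\le(1-\theta)np]\ge e^{-9\theta^2np}$. Take $\theta=4\varepsilon$ and note that $(1+\varepsilon)^2(1-4\varepsilon)\le1-\varepsilon$.

Each construction produces a light $U$ with $\mathcal P(U)\le\alpha$, and an $f$ with

$$\mathcal R_{\alpha,\beta}(f)=\beta\mathcal P(U),\qquad\hat{\mathcal R}^{g_\gamma}_{\alpha,\beta}(f)\le\beta\hat{\mathcal P}(U).\tag{10}$$

The gap in the theorem is then at least $\varepsilon\beta\mathcal P(U)$.

### E.1 The First Two Terms

Let $\mathcal X=[m]\cup\{\circ\}$, with $\mathcal P$ supported on $[m]$ and $\mathcal N$ concentrated at $\circ$. For $U\subseteq[m]$ with $|U|\le k$, let $f_U$ equal $0$ on $U$, $\gamma/2$ at $\circ$, and $2\gamma$ elsewhere. Then (10) holds whenever $\mathcal P(U)\le\alpha$. On $5k$ pairs, this class has at most $\sum_{j\le k}\binom{10k}j\le(10e)^k<2^{5k}$ restrictions. Hence $D_\gamma<d$.

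For the first term, put $x=\varepsilon^2n_+/d$. The assumptions give

$$x\ge1/c_0,\qquad \log x\le c_0\alpha x,\qquad x\ge(n_+/d)^{1/3}.$$

Set $z_0=(\log x)/288$ and $m=\lceil\varepsilon^2n_+/z_0\rceil$, and let $\mathcal P$ be uniform. For small $c_0$, the value $z=\varepsilon^2n_+/m$ lies in $[z_0/2,z_0]$ and is at least $1$. By (9), the number of light atoms has mean

$$\mu\ge m x^{-1/2}\ge d\sqrt x/z_0\ge8d.$$

Multinomial counts are negatively associated [22], so this number has variance at most $\mu$. By Chebyshev's inequality, at least $k$ atoms are light with probability at least $1/2$.

Let $U$ consist of $k$ of them. Then $\mathcal P(U)=k/m\le z_0/x\le\alpha$. The gap is at least $\beta kz/(\varepsilon n_+)$, which has the required order.

The second term is dominated by the first unless $\log(1/\delta)\ge144$. In that case, take $m=2$ and let $U$ be an atom of mass $\log(1/\delta)/(144\varepsilon^2n_+)\le c_0\alpha$. By (9), it is light with probability at least $\delta$. The gap is at least $\beta\log(1/\delta)/(144\varepsilon n_+)$.

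### E.2 The Fifth Term

We may assume $\beta\le1/4$, since otherwise the first term dominates. Put

$$q=\lfloor1/(2\beta)\rfloor\ge2,\qquad\Omega=[q^k],\qquad r=3+\lceil2\log_2(2n_-)\rceil.$$

There are functions $\varphi_\omega:[2n_-]\to[q]$, $\omega\in\Omega$, such that no $r$ of them agree on $2k$ common arguments. Indeed, independent uniformly random functions fail this property with probability at most

$$q^{kr}(2n_-)^{2k}q^{-2k(r-1)}=\big(q^{2-r}(2n_-)^2\big)^k<1.$$

Let $\mathcal X$ be the disjoint union of $\mathcal X_+=\{0,1\}^\Omega$ and $\mathcal X_-=[2n_-]\times[q]$. Put $U_\omega=\{x\in\mathcal X_+:x_\omega=1\}$. For each $\omega$ and each subset $Y$ of the graph of $\varphi_\omega$, define

$$f_{\omega,Y}=\begin{cases}3\gamma/2&\text{on }\mathcal X_+\setminus U_\omega,\\ \gamma&\text{on }Y,\\ \gamma/2&\text{on }U_\omega,\\ 0&\text{on }\mathcal X_-\setminus Y.\end{cases}$$

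*Dimension.* Suppose $m\ge2k$ pairs are shattered. Label $0$ requires the scores $(3\gamma/2,0)$, so all the pairs lie in $\mathcal X_+\times\mathcal X_-$. Label $1$ then requires the scores $(\gamma/2,\gamma)$. It follows that the $x_i'$ are distinct, and that $\omega$ determines the pattern through $b_i=\mathbb 1[x_i\in U_\omega]$.

A pattern that starts with $2k$ ones requires the graph of $\varphi_\omega$ to contain $x_1',\dots,x'_{2k}$. Fewer than $r$ indices $\omega$ qualify, so $2^{m-2k}<r$. Thus $D_\gamma<2k+\log_2r\le d$ when $C_0$ is large.

*Gap.* Let $\mathcal N$ be uniform on $\mathcal X_-$. Under $\mathcal P$, let the coordinates be independent Bernoulli variables with mean $p=z/(\varepsilon^2n_+)$, where $z=(k\log q)/144$. For large $C_0$ we have $z\ge1$. Also $z\le L_+$, so $p\le c_0\alpha$.

By (9), the $q^k$ sets $U_\omega$ are light independently, each with probability at least $q^{-k}$. Hence some $U_\omega$ is light with probability at least $1-1/e\ge\delta$.

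Let $Y$ be the graph of this $\varphi_\omega$ with the sampled negatives removed. Then $\mathcal N(Y)\ge1/(2q)\ge\beta$, while every training negative scores $0$. So $f_{\omega,Y}$ satisfies (10). The gap is at least $\beta k\log q/(144\varepsilon n_+)$, and $\log q\ge\frac13\log(1/\beta)$. ∎

## Appendix F: Proof of Corollary 1

Set $\varepsilon=1/(2K)$, so that $(1+\varepsilon)/(1-\varepsilon)\le K/(K-1)$.

(a) Apply Thm. 1(a) to $(g_0,g_\gamma)$. Then use $g_\gamma\le\ell/\ell(\gamma)\le\ell/(1-\varepsilon)^2$ and the assumed domination.

(b) Choose $r\in(0,1)$ with $\psi(r)^2\le\varepsilon\alpha\beta$, and put

$$g(s,t)=\kappa_\psi\big(\min\{s+\gamma,1\},\max\{t-\gamma,0\}\big).$$

The pair $(g,\kappa_\psi)$ is $\gamma$-separated, and $\|g\|\le\ell(-1)$. By uniform continuity, we can choose $\gamma\in(0,1]$ so that $\kappa_\psi-g\le\varepsilon\alpha\beta\,\ell(1-r)$ everywhere. We claim that

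$$\kappa_\psi(s,t)\le g(s,t)+\varepsilon\alpha\beta\,\ell(s-t).\tag{11}$$

If $s-t\le1-r$, this follows from the choice of $\gamma$. Otherwise $1-s\le r$ and $t\le r$, so it follows from the choice of $r$.

The integrand $\ell(s_f(u)-t_f(v))$ is nonincreasing in $u$ and $v$. Together with the assumed domination, this gives

$$\alpha\beta\,\mathcal R^\ell_{1,1}(f)\le\mathcal R^\ell_{\alpha,\beta}(f)\le\mathcal R_\psi(f).$$

Integrating (11) therefore yields $(1-\varepsilon)\mathcal R_\psi(f)\le\mathcal R^g_{1,1}(f)$. Since $g_0\le\ell$,

$$\mathcal R_{\alpha,\beta}(f)\le\mathcal R^\ell_{\alpha,\beta}(f)\le\mathcal R_\psi(f)\le\frac{\mathcal R^g_{1,1}(f)}{1-\varepsilon}.$$

Apply Thm. 1(a) to $(g,\kappa_\psi)$ with both truncation levels equal to $1$. In that case $L_+=L$. Also $L_-/n_-\le L/n_+$, because $\log(e+x)/x$ is decreasing.

(c) Both pairs of kernels above are $\gamma/2$-separated. Use Thm. 1(b) in place of Thm. 1(a). ∎
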